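# Structural Balance with Co-Evolving Opinions: Degree Thresholds for the Emergence of Two Factions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetry-influence-opinion-homophily (SIOH) dynamics of Mei, Chen, Friedkin and Dörfler, signed appraisals and binary opinions co-evolve and almost surely end in two-faction structural balance. We show that this convergence hides a phase transition. Consider a connected bilateral network with $n$ nodes, $m$ links, maximum degree $\Delta$ and uniformly random updates. Let $q_1$, $q_2$ and $b$ be the probabilities of an opinion update, an opinion-based appraisal update and a triad-based appraisal update. If $q_1\Delta+b<q_2$ by a fixed margin, balance is reached in $O(m\log m)$ steps, and a nearly harmonious initial state leads to few negative links. This condition is asymptotically sharp for triad-free networks whose degrees are nearly equal and much larger than $\log n$. Beyond it, any fixed amount of independent noise in the initial signs delays balance for $e^{\Omega(n)}$ steps and drives the final fraction of negative links to $1/2$. The condition is also sharp, with a superpolynomial delay, for nearly regular networks in which every link lies in many more than $\log n$ triads. For any fixed parameters, the exponential delay occurs on regular expanders of sufficiently large degree, whatever their triads. The proofs use a parity dual and a Lyapunov function built from a capacity with an entropy term.

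## 1 Introduction

**Motivation and problem description.** A signed network is structurally balanced if it splits into at most two factions, with friendly links inside each faction and antagonistic links between them [2,3]. Dynamic balance theory asks how local adjustments can produce this global order.

Mei, Chen, Friedkin and Dörfler [1] studied the question for networks that are not all-to-all. They observed that balancing every triad need not produce two factions. They therefore let each individual carry a binary opinion, which spreads along signed links and in turn reshapes them. They proved that the resulting SIOH dynamics almost surely reach two-faction balance on every topology.

That theorem says neither how long the process takes nor which factions it selects. Both matter if the model is to explain observed factions. Opinions also have two opposing effects. They carry the information needed for global balance, but an individual who changes her opinion to settle one relation may unsettle all the others. This paper determines when each effect prevails.

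**Literature review.** A recent survey of dynamic balance theory is [4]. Antal, Krapivsky and Redner [5] found fast and slow regimes of triad dynamics on complete graphs, using rate equations and simulations. Rigorous bounds for triad dynamics on other graphs, and for related parity systems, appear in [6,7]. These models have no opinions.

Apart from [1], the closest work is by Saeedian, San Miguel and Toral [8]. They studied a related undirected model of opinions and signed links, and found an absorbing transition through mean-field equations and simulations. For voter models with rewiring, Basu and Sly [9] proved that two regimes exist on dense random graphs, without locating a sharp transition. Signed voter models have been analyzed by duality when the signs are fixed [10] or form an autonomous environment [11]. In the SIOH dynamics the signs respond to the opinions.

Our duality is an instance of the classical duality for cancellative systems [12]. Proving survival through a superharmonic set function goes back to Holley and Liggett [13], and random-walk potential theory was applied to the contact process in [14]. Long survival of the contact process on finite graphs is known under a strong isoperimetric condition [15], or for infection rates above the critical value of the line [16,17]. Those results do not apply here: our dual is not monotone, its transmission rate per link can be of order $1/\Delta$, and we allow severe bottlenecks.

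**Contributions.** Firstly, we prove fast convergence and a linear bound on the final conflict for every network with $q_1\Delta+b<q_2$.

Secondly, we prove that this condition is asymptotically sharp for nearly regular networks of degree $d\gg\log n$, provided they have either no triads or $\gg\log n$ triads on every link. For these networks, $(q_1d+b)/q_2$ acts as a reproduction number of dissonance. On triad-free regular expanders of bounded degree, we locate the critical degree up to a factor that tends to one as $q_1\to0$.

Thirdly, we show that for any fixed parameters, balance takes exponentially long from noisy initial conditions on regular expanders of large degree. The same holds on Erdős–Rényi graphs of mean degree $\gg\log n$.

Fourthly, in these slow regimes we show that every nonempty product of final opinions has nearly zero mean. Hence about half of the links end up negative, and the all-friendly outcome is very unlikely. The final conflict and the all-friendly outcome were raised as questions in [1] for the model without opinions. Our answers concern the model with opinions.

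**Organization.** Section 2 introduces the model. Section 3 presents the dual process and the fast regime, and Section 4 presents the slow regime. Section 5 concludes. The proofs are collected in the Appendix.

## 2 Notations and Definitions

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d_v$, minimum degree $\delta$ and maximum degree $\Delta$. Each edge $\{i,j\}$ carries two directed *links* $(i,j)$ and $(j,i)$, so there are $m=2|E|$ links. A *triad* is a triangle of $G$. Among the edges that lie in a triad, let $\tau$ be the smallest number of triads containing an edge. Set $\tau=\infty$ if $G$ is triad-free.

A state $x=(X,y)$ consists of an appraisal $X_{ij}\in\{-1,1\}$ on each link and an opinion $y_i\in\{-1,1\}$ at each node. The network is thus bilateral in the sense of [1], but $X_{ij}$ and $X_{ji}$ may differ. It is *two-faction balanced* if there is $w\in\{-1,1\}^V$ with $X_{ij}=w_iw_j$ on all links.

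**Definition 2.1 (SIOH dynamics [1]).** At each step, pick a link $(i,j)$ and perform one of the following updates.

1. With probability $q_1$, set $y_i\leftarrow X_{ij}y_j$.
2. With probability $q_2$, set $X_{ij}\leftarrow y_iy_j$.
3. With probability $q_3$, set $X_{ij}\leftarrow X_{ji}$ if $i$ and $j$ have no common neighbor. Otherwise pick a common neighbor $k$, and replace $X_{ij}$ by $X_{ji}$, $X_{ik}X_{kj}$ or $X_{ik}X_{jk}$ with probabilities $p_1,p_2,p_3$ respectively.

All six parameters are positive, and $\sum q_i=\sum p_i=1$. We take the choices of $(i,j)$ and $k$ to be uniform and independent of the past.

Put $b=q_3(1-p_1)$ if $G$ contains a triad, and $b=0$ otherwise.

It is proved in [1] that the equilibria are the states with $X_{ij}=y_iy_j$ on all links, and that the time $T_{\rm eq}$ to reach one is almost surely finite. Let $T_{\rm bal}\le T_{\rm eq}$ be the first time at which $X$ is two-faction balanced. Let $y(\infty)$ be the final opinion vector and $c_\infty$ the final fraction of negative links.

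**Definition 2.2 (Noisy initial conditions).** For $\rho\in(0,1/2]$, an initial state is *$\rho$-noisy* if its $m+n$ signs are independent and each takes both values with probability at least $\rho$.

For example, one may start from the all-positive equilibrium and flip each sign independently with probability $\rho$.

**Definition 2.3 (Expansion scale).** For $c>0$, let $N_c(G)$ be the largest integer $N\le n$ such that every set $W$ of at most $N$ nodes has at least $e^{-c\delta}|W|$ edges to its complement.

This is a weak requirement, as the following immediate bounds show.

**Fact 2.4.** We have $\delta\le N_c(G)<n$ and $N_c(G)\ge\min\{n-1,\lfloor e^{c\delta}\rfloor\}$. If $G$ is an *$h$-expander*, meaning that every set $W$ with $|W|\le n/2$ has at least $h|W|$ outgoing edges, and $h\ge e^{-c\delta}$, then $N_c(G)\ge\lfloor n/2\rfloor$.

## 3 Fast Convergence to Two-Faction Structural Balance

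### 3.1 The dual process

A *dual state* $\sigma=(C,S)$ is a set $C$ of links together with a set $S$ of nodes. Define
$$\chi_\sigma(x)=\prod_{(i,j)\in C}X_{ij}\prod_{i\in S}y_i .$$
To *toggle* an element is to change its membership in a set. The dual chain $\sigma(t)$ makes the same random choices as Definition 2.1. When $(i,j)$ is picked, it moves as follows.

- **(O)** Opinion update: if $i\in S$, toggle $(i,j)$ in $C$ and toggle $i,j$ in $S$.
- **(P)** Person-opinion homophily: if $(i,j)\in C$, remove it and toggle $i,j$ in $S$.
- **(R)** Symmetry: if $(i,j)\in C$, remove it and toggle $(j,i)$.
- **(T)** Triadic update: if $(i,j)\in C$, remove it, toggle $(i,k)$, and toggle $(k,j)$ or $(j,k)$ according to the mechanism.

Let $\partial C$ be the set of nodes incident to an odd number of links of $C$.

**Lemma 3.1 (Duality).** The set $U=S\triangle\partial C$ is conserved. If the dual chain is independent of $x(0)$, and $\sigma(0)$ is independent of $x(t)$, then
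$$\mathbb E\,\chi_{\sigma(0)}(x(t))=\mathbb E\,\chi_{\sigma(t)}(x(0)).$$

### 3.2 Convergence time and final conflict

**Theorem 3.2 (Fast regime).** Suppose that $\gamma=q_2-b-q_1\Delta>0$.

1. For every initial state, $\mathbb P(T_{\rm eq}>t)\le 2m\,e^{-\gamma t/(2m)}$.
2. If each initial appraisal and opinion is negative with probability at most $\rho$, then $\mathbb E\,c_\infty\le24\rho/\gamma$.

In this regime about $\gamma^{-1}\log m$ updates per link suffice, and a small disturbance of a harmonious society has a small lasting effect.

## 4 Slow Convergence and the Final Factions

### 4.1 The main theorem

**Theorem 4.1 (Slow regime).** For every $\varepsilon\in(0,1/2]$ there are constants $c>0$ and $d_0$ with the following property. Suppose that $q_2\ge\varepsilon$, that $\delta\ge d_0$, and that one of the following conditions holds.

- **(A)** $q_1\delta\ge(1+\varepsilon)q_2$, $\Delta\le\delta/\varepsilon$, and $\tau\ge d_0$. Triad-free graphs are allowed.
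- **(B)** $q_1\ge\varepsilon$ and $\Delta\le(1+c)\delta$. The triads are arbitrary.
- **(C)** $q_1\delta+b\ge(1+\varepsilon)q_2$, $\min\{q_1\delta,b\}\ge\varepsilon$, and every edge lies in at least $d_0$ triads.

Put $N=N_c(G)$ under (A) or (B), and $N=\tau$ under (C). Then every $\rho$-noisy initial condition satisfies:

1. $\mathbb P\big(T_{\rm bal}\le e^{c\rho N}\big)\le6e^{-c\rho N}$.
2. $\big|\mathbb E\prod_{i\in U}y_i(\infty)\big|\le e^{-c\rho N}$ for every nonempty $U\subseteq V$.
3. $\mathbb E(2c_\infty-1)^2\le|E|^{-1}+e^{-c\rho N}$ and $\mathbb P(c_\infty=0)\le2^{1-n}+e^{-c\rho N}$.

**Remark 4.2.** The intuition is simplest on a $d$-regular triad-free graph. A sparse dual state is a collection of paths. Each end advances at rate $q_1d$ and retreats at rate $q_2$, while cuts in the interior create new ends. The dual should therefore grow when $q_1d>q_2$. The difficulty is that growth stops in crowded regions, so counting occupied nodes fails on graphs with bottlenecks. Appendix C replaces the count by a capacity, under which a node that cannot reproduce also costs almost nothing when it is lost.

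### 4.2 Sharpness of the threshold

Here "with high probability" means with probability tending to one as $n\to\infty$, and $\rho$ is fixed.

**Corollary 4.3 (Sharp threshold).** Consider connected graphs with $\Delta/\delta\to1$ and $\delta/\log n\to\infty$. Fix $p_1,p_2,p_3$, $q_2\in(0,1)$ and $\kappa>0$, and let $q_1=\kappa/\delta$. Assume one of the following.

- The graphs are triad-free. In this case put $b_*=0$ and $N=n$.
- Every edge lies in a triad and $\tau/\log n\to\infty$. In this case put $b_*=(1-q_2)(1-p_1)$ and $N=\tau$.

If $\kappa+b_*<q_2$, then $T_{\rm eq}=O(m\log m)$ with high probability from any initial state. If $\kappa+b_*>q_2$ and the initial state is $\rho$-noisy, then $T_{\rm bal}\ge e^{\Omega(N)}$ with high probability, and $c_\infty\to1/2$ in probability.

The second case includes complete graphs and Erdős–Rényi graphs $G(n,p)$ with $np^2/\log n\to\infty$.

**Corollary 4.4 (Fixed parameters).** Fix $h>0$ and all parameters of the dynamics. From $\rho$-noisy initial states, $T_{\rm bal}\ge e^{\Omega(n)}$ with high probability and $c_\infty\to1/2$ in probability on each of the following families:

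1. $d$-regular $h$-expanders, if $d$ is sufficiently large in terms of $h$ and the parameters;
2. $G(n,p)$ with $np/\log n\to\infty$;
3. triad-free $d$-regular $h$-expanders with $d\ge(1+\varepsilon)q_2/q_1$, if $q_2\ge\varepsilon$ and $q_1$ is sufficiently small in terms of $\varepsilon$ and $h$.

For comparison with the third family, Theorem 3.2 gives fast convergence on triad-free graphs for every $d<q_2/q_1$.

These results have a direct sociological reading. When individuals have few relations compared with $q_2/q_1$ and triadic updates are weak, factions form quickly and reflect the initial state. In the slow regime, the same mechanisms sustain imbalance. The factions that eventually appear then have about the same level of conflict whether the society began almost friendly or almost hostile.

## 5 Conclusion

We have located the boundary between fast and slow emergence of two-faction balance for two broad classes of nearly regular networks. The same boundary separates outcomes with little conflict from outcomes in which about half of the links are negative, when the initial state is nearly harmonious.

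Several questions remain open. We have not found the exact threshold for unequal degrees, or for networks whose edges lie in a small positive number of triads. For non-expanding networks of fixed degree, such as lattices, the bound under (A) or (B) is doubly exponential in the degree but need not grow with $n$. Under (C), we do not know when $\tau$ can be replaced by $n$.

## Appendix

Write $LF(\sigma)=m\,\mathbb E[F(\sigma(1))-F(\sigma)\mid\sigma(0)=\sigma]$. We call $m$ times the probability of a move its *rate*. On each eligible link, (O) has rate $q_1$, (P) has rate $q_2$, and (R) has rate at most one. If the link lies in a triad, (T) has rate $b$, divided equally among the common neighbors.

### A. Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Each update replaces one sign by a product of other signs. Substituting this product into $\chi_\sigma$ and cancelling squares gives the stated dual move. A sequence of $t$ updates therefore acts on $\sigma$ in reverse order. The updates are independent and identically distributed, so reversal preserves their law. Moves (O) and (P) toggle $i,j$ in both $S$ and $\partial C$, while (R) and (T) change neither set. ∎

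*Proof of Theorem 3.2.* Consider dual states with $S=\partial C$. Let $\Psi=|C|+\beta|S|$, where $2\beta q_2=q_1\Delta+\gamma/2$. Note that $\beta\le1/2$.

Moves (O) and (T) raise $\Psi$ by at most one, and (R) does not raise it. A move (P) on $(i,j)$ changes it by $-1+2\beta-2\beta|\{i,j\}\cap S|$. Every node of $S$ meets a link of $C$, so
$$L\Psi\le(b-q_2+2\beta q_2)|C|+(q_1\Delta-2\beta q_2)|S|\le-\tfrac\gamma2\Psi .$$
Starting from $(\{(i,j)\},\{i,j\})$, we obtain $\mathbb E|C(t)|\le2(1-\gamma/(2m))^t$.

Put $z_{ij}=X_{ij}y_iy_j$. When $S=\partial C$, the function $\chi_\sigma$ is the product of the $z$'s over $C$. With $\zeta=\max_{(i,j)}\mathbb P(z_{ij}(0)=-1)$, duality and a union bound give
$$\mathbb P(z_{ij}(t)=-1)\le2\zeta\,(1-\gamma/(2m))^t .$$
Summing over the links proves statement 1.

In statement 2 we have $\zeta\le3\rho$. The opinion $y_i$ changes only when an opinion update picks a link with $z_{ij}=-1$. Its expected number of changes is thus at most
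$$\frac{q_1\Delta}{m}\cdot6\rho\cdot\frac{2m}\gamma=\frac{12\rho q_1\Delta}\gamma .$$
Hence $\mathbb P(y_i(\infty)=-1)\le\rho+12\rho q_1\Delta/\gamma\le12\rho/\gamma$. A final link is negative only if one of its endpoints has a negative opinion, which proves the claim. ∎

### B. Reduction of Theorem 4.1 to a Lyapunov function

We use the following notation for a dual state. An edge is *single* if exactly one of its two links lies in $C$. Let $Y$ consist of $U$ and all endpoints of single edges. Let $k_v$ be the number of links of $C$ incident to $v$, plus one if $v\in U$. Then
$$S=\{v:k_v\text{ is odd}\}\subseteq Y\subseteq\{v:k_v>0\},$$
and the last set has at most $2|C|+|S|$ elements.

**Lemma B.1 (Lyapunov criterion).** Let $\delta\ge12$, $N\le n$ and $a,\lambda\in(0,1]$. Suppose that a function $F$ satisfies, at every dual state,
$$e^{-|C|-|S|}\le F\le e^{-a|Y|},\tag{1}$$
$$LF\le\lambda\big(e^{-aN}-F\,\mathbf 1_{\{U\ne\emptyset\}}\big).\tag{2}$$
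Then statements 1–3 of Theorem 4.1 hold for every $c\le a/2$.

*Proof.* Independence of the initial signs and (1) give
$$|\mathbb E\chi_\sigma(x(0))|\le(1-2\rho)^{|C|+|S|}\le F(\sigma)^{2\rho}.$$
By duality and Jensen's inequality,
$$|\mathbb E\chi_{\sigma(0)}(x(t))|\le\big(\mathbb EF(\sigma(t))\big)^{2\rho}.\tag{3}$$

Take $\sigma(0)=(\emptyset,U)$ with $U\neq\emptyset$. Then (2) gives $\limsup_t\mathbb EF(\sigma(t))\le e^{-aN}$. Since $y(t)$ is eventually constant, statement 2 follows. Statement 3 follows from statement 2 and the identities
$$1-2c_\infty=\frac1{|E|}\sum_{\{i,j\}\in E}y_i(\infty)y_j(\infty),\qquad \mathbf 1_{\{c_\infty=0\}}=2^{1-n}\sum_{|U|\text{ even}}\ \prod_{i\in U}y_i(\infty).$$

For statement 1, let $\sigma(0)=(C,\emptyset)$, where $C$ is uniform on the group of link sets with $\partial C=\emptyset$. The average of $\chi_{\sigma(0)}(x)$ over $C$ is one if $X$ is symmetric and all its cycles have positive sign product. Otherwise the average is zero. By the Cartwright–Harary theorem [3], this average is the indicator of two-faction balance.

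The single edges of $C$ form a uniform element of the cycle space of $G$, which has at least $2^{|E|-n}$ elements. If $|W|\le n/2$, at least $\delta n/4$ edges have an endpoint outside $W$. Hence $\mathbb P(Y\subseteq W)\le2^{n-\delta n/4}$, and a union bound gives $\mathbb P(|Y|\le n/2)\le2^{-n}$.

By (1), $\mathbb EF(\sigma(0))\le2e^{-aN/2}$. By (2), $\mathbb EF(\sigma(t))\le3e^{-aN/2}$ for $t\le e^{aN/2}$. At each such time, (3) bounds the probability of balance by $3e^{-a\rho N}$. Summing over $0\le t\le e^{a\rho N/2}$ proves statement 1. ∎

### C. A capacity with an entropy term

In Appendices C and D we have $\Delta\le\delta/\varepsilon$, and the constants in $O(\cdot)$ depend only on $\varepsilon$. Let $\eta>0$ be sufficiently small in terms of $\varepsilon$. Assume $\delta\ge\eta^{-4}$, and put $\xi=e^{-\eta^4\delta}$. Define
$$\psi(w)=\eta^2(1-w)+\frac{w\log w-w+1}{\eta^2\delta},\qquad 0\le w\le1 .$$
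This function is decreasing and $\psi(1)=0$. Moreover,
$$\psi(0)-\psi(w)\le2\eta^2w+\xi,\tag{4}$$
because $(w-w\log w)/(\eta^2\delta)-\eta^2w$ is maximal at $w=\xi$, where it equals $\xi/(\eta^2\delta)$.

For $g\in[0,1]^V$ and $A\subseteq V$, set
$$J(g)=\frac1\delta\sum_{\{u,v\}\in E}(g_u-g_v)^2+\sum_v\psi(g_v^2),\qquad \Phi(A)=\min\{J(g):g=0\text{ on }A\}.$$
Put $Z(A)=e^{-\eta\Phi(A)}$, and define
$$\nabla_v(A)=\Phi(A\cup v)-\Phi(A\setminus v),\qquad D_v(A)=Z(A\setminus v)-Z(A\cup v).$$
Both quantities are nonnegative, and neither depends on whether $v\in A$.

**Lemma C.1 (Properties of the capacity).** The following hold for every $A\subseteq V$.

1. $\nabla_v(A)=O(1)$, and $\eta^2|A|\le\Phi(A)=O(|A|)$.
2. If $|A\triangle A'|\le3$, then
$$Z(A')-Z(A)\le(1+O(\eta))\sum_{v\in A\setminus A'}D_v(A)-(1-O(\eta))\sum_{v\in A'\setminus A}D_v(A)+O(\xi)Z(A).$$
3. If $v\in A$ has at least $\ell$ neighbors in $A$, then
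$$\sum_{u\sim v,\ u\notin A}D_u(A)\ge(1-O(\eta))\,\delta\Big(1+\frac\ell{d_v}\Big)D_v(A)-O(\delta\xi)Z(A).$$
4. Suppose that every set $W$ of at most $N$ nodes has at least $h|W|$ outgoing edges. If $\Phi(A)\le\eta^2N/2$, then
$$\sum_{v\in A}D_v(A)\ge\frac{\eta h^4}{16\Delta^4}|A|Z(A).$$

*Proof.* **Stability of the minimizer.** Let $g$ be a minimizer for $A$, and let $g'\in[0,1]^V$ also vanish on $A$. Put $w(t)=(1-t)g^2+t{g'}^2$ and $j(t)=J(\sqrt{w(t)})$. The function $(\sqrt{w_u}-\sqrt{w_v})^2$ is convex in $w$. Omitting coordinates with $g_v=g'_v=0$, we get for $0<t<1$
$$j''(t)\ge\frac1{\eta^2\delta}\sum_v\frac{({g'_v}^2-g_v^2)^2}{w_v(t)}\ge\frac{\|g'-g\|_2^2}{\eta^2\delta}.$$
Since $j$ is minimal at zero, it follows that
$$\|g'-g\|_2^2\le2\eta^2\delta\,(J(g')-J(g)).$$
In particular the minimizer is unique. Let $\bar g_v(A)$ be its average over the neighbors of $v$. By Cauchy–Schwarz, for all nodes $u,v$,
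$$|\bar g_v(A\cup u)-\bar g_v(A\setminus u)|\le\eta\sqrt{2\nabla_u(A)}.\tag{5}$$

**Changing one coordinate.** Put $r_v=d_v/\delta\in[1,1/\varepsilon]$. As a function of $s=g_v$ alone, $J$ equals $r_v(s-\bar g_v)^2+\psi(s^2)$ plus a constant. Therefore
$$r_v\,\bar g_v(A\cup v)^2\le\nabla_v(A)\le\frac{r_v\,\bar g_v(A\setminus v)^2}{1-2\eta^2}+\xi.\tag{6}$$
For the left inequality, take the minimizer for $A\cup v$ and raise its value at $v$ to $\bar g_v$. For the right one, take the minimizer for $A\setminus v$ and lower its value $s$ at $v$ to zero. By (4), this costs at most $2r_vs\bar g_v-(r_v-2\eta^2)s^2+\xi$, which we maximize over $s$.

Statement 1 follows from (6), $\Phi(\emptyset)=0$ and $\psi(0)\ge\eta^2$. It implies
$$D_v(A)=(1+O(\eta))\,\eta\nabla_v(A)Z(A).\tag{7}$$
Combining (6) with (5) for $u=v$ gives $\bar g_v(A)\le2\sqrt{\nabla_v(A)}$ and
$$\nabla_v(A)=r_v\bar g_v(A)^2+O(\eta\nabla_v(A)+\xi).\tag{8}$$

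**Statement 2.** By (5) and the bound on $\bar g_v(A)$, toggling $u$ changes $\bar g_v^2$ by $O(\eta)(\nabla_u(A)+\nabla_v(A))$. Thus (8) gives
$$\nabla_v(A\triangle u)=\nabla_v(A)+O\big(\eta\nabla_u(A)+\eta\nabla_v(A)+\xi\big).$$
Passing from $A$ to $A'$ one node at a time, we obtain
$$\Phi(A')-\Phi(A)=\sum_{A'\setminus A}\nabla_v(A)-\sum_{A\setminus A'}\nabla_v(A)+O\Big(\eta\sum_{A\triangle A'}\nabla_v(A)+\xi\Big).$$
Now use (7) and the estimate $e^{-\eta t}-1=-\eta t+O(\eta^2|t|)$ for $t=O(1)$.

**Statement 3.** Let $g$ be the minimizer for $A$, and let $u\notin A$. Comparing the value $g_u$ with the value $\bar g_u$ and using (4) gives $(g_u-\bar g_u)^2\le2\eta^2g_u^2+\xi$. Hence
$$g_u^2-\bar g_u^2\le2g_u|g_u-\bar g_u|\le\eta g_u^2+\eta^{-1}(g_u-\bar g_u)^2\le3\eta g_u^2+\xi/\eta .$$
By (8), $\nabla_u(A)\ge(1-O(\eta))g_u^2-O(\xi/\eta)$.

The function $g$ vanishes on at least $\ell$ neighbors of $v$. Cauchy–Schwarz and $d_v^2\ge(d_v-\ell)(d_v+\ell)$ therefore give
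$$\sum_{u\sim v,\ u\notin A}g_u^2\ge(d_v+\ell)\,\bar g_v^2 .$$
Apply (8) at $v$, and then (7).

**Statement 4.** Let $\varphi=\max\{1/2-g,0\}$. Each node in its support contributes at least $3\eta^2/4$ to $J(g)$, so the support has at most $N$ nodes. The usual Cheeger argument, applied to the level sets of $\varphi^2$, gives
$$h\sum_v\varphi_v^2\le\sum_E|\varphi_u^2-\varphi_v^2|\le\Big(2\Delta\sum_v\varphi_v^2\Big)^{1/2}\Big(\sum_E(\varphi_u-\varphi_v)^2\Big)^{1/2}.$$
On $A$ we have $\varphi=1/2$. Off $A$ we have $g_v\ge\bar g_v$, since otherwise raising $g_v$ would lower $J$. Therefore
$$\frac{h^2|A|}{8\Delta}\le\sum_E(\varphi_u-\varphi_v)^2\le-\sum_E(\varphi_u-\varphi_v)(g_u-g_v)=\sum_v\varphi_vd_v(\bar g_v-g_v)\le\frac\Delta2\sum_{v\in A}\bar g_v .$$
By Cauchy–Schwarz and (6), $\sum_{v\in A}\nabla_v(A)\ge h^4|A|/(16\Delta^4)$. Finally, $D_v(A)\ge\eta\nabla_v(A)Z(A)$ for $v\in A$. ∎

### D. Proof of Theorem 4.1 under (A) or (B)

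A node of $Y$ with even $k_v$ does not reproduce through (O), but a move (T) can remove it. We compensate by discounting such nodes.

**Step 1: the discounts.** The moves (T) inside a given triad have total rate at most $\mu=6b/\tau\le6$. We construct a decreasing function $\pi:\{2,4,\dots\}\to(0,1)$ and a constant $\alpha=\alpha(\varepsilon)>0$ such that
$$\pi(2)\le1-\alpha,\qquad k\pi(k)\ge\alpha,\tag{9}$$
$$\mu(1-\pi(k))+\Big(k+\frac{\mu k^2}2\Big)(\pi(k-2)-\pi(k))\le\frac{q_2k\pi(k)}4,\tag{10}$$
$$q_2+2q_1+M+q_1\Delta\pi(2)\le(1-\alpha)q_1\delta.\tag{11}$$
Here $M=\max_{k\le2\Delta}(k+1)\pi(k)$, and the second term of (10) is omitted for $k=2$. Under either condition, $q_1\delta\ge\varepsilon$.

Under (A), take $\pi(k)=\varepsilon^2/(8(k+K))$ with $K=2+16/\varepsilon$. Then (9) holds for small $\alpha$. Since $\pi(k-2)-\pi(k)=2\pi(k)/(k+K-2)$, the left side of (10) is at most
$$(\mu/\alpha+\varepsilon/8+\mu)\,k\pi(k).$$
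This proves (10) when $d_0$ is large, as $\mu\le6/d_0$. In (11), the first term is at most $(1-\varepsilon/2)q_1\delta$, and each of the other three is at most $\varepsilon q_1\delta/8$.

Under (B), take $\pi(k)=k^{-s}$ with $s=\varepsilon/76$, and let $\alpha=1-2^{-s/4}$. Then (9) holds. We have $1-\pi(k)\le sk\pi(k)$, and $\pi(k-2)-\pi(k)\le4s\pi(k)/k$ for $k\ge4$. The left side of (10) is therefore at most $19sk\pi(k)$, as required. If $1+c\le2^{s/2}$, the left side of (11) is at most $2^{-s/2}q_1\delta+O(\delta^{1-s})$. Since $q_1\ge\varepsilon$, this proves (11) for large $d_0$.

**Step 2: the Lyapunov function.** Given a dual state, put
$$f_v=\begin{cases}1,&v\in S,\\ 1-\pi(k_v),&v\in Y\setminus S,\\ 0,&v\notin Y.\end{cases}$$
Let $A$ contain each node $v$ independently with probability $f_v$. Define
$$F(\sigma)=\mathbb E_AZ(A),\qquad \bar D_v=\mathbb E_AD_v(A).$$
Lemma C.1(1) gives
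$$e^{-O(\eta)|Y|}\le F\le\big(1-\alpha(1-e^{-\eta^3})\big)^{|Y|}.$$
Thus (1) holds when $\eta$ and $a$ are small.

A move $\sigma\to\sigma'$ changes $f$ at no more than three nodes. Couple the two random sets by using the same independent uniform variable at each node. The quantity $D_v(A)$ is independent of the variable at $v$, so Lemma C.1(2) yields
$$F(\sigma')-F(\sigma)\le\sum_v\Big[(1+O(\eta))(f_v-f'_v)^+-(1-O(\eta))(f'_v-f_v)^+\Big]\bar D_v+O(\xi)F.\tag{12}$$
Moves involving no node of $Y$ cannot increase $F$, and we discard them. The remaining moves have total rate $O(\delta^2|Y|)$. We now sum (12) over these moves, calling a decrease of $f_v$ a *loss* and an increase a *gain*.

**Step 3: nodes of $S$.** Let $v\in S$ have $\ell_v$ neighbors in $S$. Moves (R) and (T) leave $f_v=1$. A move (O) or (P) at $v$ toggles one incident link, and there are three cases.

- The node leaves $Y$. The link must lie on its only single edge, so the rate is at most $q_2+2q_1$. The loss is one.
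- The node stays in $Y$ and a link is removed. The rate is at most $k_v$, and the loss is $\pi(k_v-1)$.
- The node stays in $Y$ and a link is added. The rate is at most $q_1(d_v+\ell_v)$, and the loss is at most $\pi(2)$.

By (11), the rate-weighted loss at $v$ is at most $(1-\alpha)q_1\delta(1+\ell_v/d_v)$.

On the other hand, the move (O) on $(v,u)$ produces a gain $1-f_u$ at $u$. Since $S\subseteq A$, Lemma C.1(3) gives
$$q_1\sum_{u\sim v}(1-f_u)\bar D_u=q_1\mathbb E_A\sum_{u\sim v,\ u\notin A}D_u(A)\ge(1-O(\eta))\,q_1\delta\Big(1+\frac{\ell_v}{d_v}\Big)\bar D_v-O(\delta\xi)F .$$

**Step 4: nodes of $Y\setminus S$.** Let $k=k_v\ge2$. A move (O) or (P) at $v$ puts $v$ in $S$, with gain $\pi(k)$. We count only the moves (P), so no gain from Step 3 is used twice. Their rate is at least $q_2(k-1)\ge q_2k/2$.

Moves (R) preserve the set of single edges, and they lower $k_v$ by two at rate at most $k$. A move (T) in a triad through $v$ toggles one link on each of the triad's two edges at $v$. It removes $v$ from $Y$ only if these are the only single edges at $v$, which is true for at most one triad. It lowers $k_v$ only if both edges carry links of $C$, which is true for at most $k^2/2$ triads.

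The rate-weighted loss is therefore bounded by the left side of (10). It is at most half of the counted gain.

**Step 5: the drift.** Fix $\eta$ small in terms of $\varepsilon$ and $\alpha$. Steps 2–4 give
$$LF\le-\frac{\alpha\varepsilon}8\sum_{v\in Y}\bar D_v+O(\delta^2\xi)|Y|F .$$
For $v\in Y$, we have $\mathbb E_A[\mathbf 1_{\{v\in A\}}Z(A)]=f_v\mathbb E_AZ(A\cup v)\ge\alpha F/2$. Hence
$$\mathbb E_A[\,|A|Z(A)\,]\ge\tfrac\alpha2|Y|F.\tag{13}$$
Since $A\subseteq Y$, it follows that
$$LF\le\mathbb E_A\Big[-\frac{\alpha\varepsilon}8\sum_{v\in A}D_v(A)+O(\delta^2\xi)|A|Z(A)\Big].\tag{14}$$

Take $c\le\eta^4/6$, $h=e^{-c\delta}$, $N=N_c(G)$ and $\lambda_0=e^{-5c\delta}$. For large $d_0$, the coefficient $O(\delta^2\xi)$ is at most $\lambda_0$, and $\alpha\varepsilon\eta h^4/(128\Delta^4)\ge2\lambda_0$.

If $\Phi(A)\le\eta^2N/2$, Lemma C.1(4) shows that the bracket in (14) is at most $-\lambda_0|A|Z(A)$. Otherwise the bracket is at most $\lambda_0|A|Z(A)$, and
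$$2|A|Z(A)\le2\eta^{-2}\Phi(A)e^{-\eta\Phi(A)}\le e^{-\eta^3N/4},$$
because $N\ge\delta\ge d_0$. Combining the two cases with (13) gives
$$LF\le\lambda_0\Big(e^{-\eta^3N/4}-\frac\alpha2|Y|F\Big).$$
As $U\subseteq Y$, this implies (2) with $\lambda=\alpha\lambda_0/2$ and any $a\le\eta^3/5$, once $d_0$ is large.

The constants are chosen in the order $\alpha,\eta,a,c,d_0$, and all depend only on $\varepsilon$. Lemma B.1 completes the proof. ∎

### E. Proof of Theorem 4.1 under (C)

Put $q'=(1+\varepsilon)q_2$, $b'=\min\{b,q'\}$ and $s=b'/(2q'-b')\in(0,1]$. Then $1+s=2q'/(2q'-b')$, and condition (C) gives $q_1\delta+b/2\ge q'-b'/2$. Therefore
$$(1+s)\,b/2\ge q's,\qquad(1+s)(q_1\delta+b/2)\ge q'.\tag{15}$$

Let $Q=\{v:k_v>0\}$. Give weight $1+s$ to the nodes of $Y$ with $k_v=2$, weight one to the other nodes of $Y$, and weight $q_2/4$ to the nodes of $Q\setminus Y$. Let $\Psi$ be the total weight, and put $F=e^{-\theta\Psi}$ for a small $\theta=\theta(\varepsilon)$. Since $|Y|\le\Psi\le2|Q|$, condition (1) holds for small $a$.

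Call a move (O) on $(i,j)$ *fresh* if $j\notin Q$. Call a move (T) *fresh* if the chosen common neighbor is outside $Q$. A fresh move (O) raises $\Psi$ by one, or by $1+s$ if $k_i=1$. A fresh move (T) gives the common neighbor weight $1+s$. It keeps $k_i$ and $k_j$ unchanged and leaves $i,j$ in $Y$, so it lowers no weight.

Define the nominal gain $\Gamma_v$ by treating all these moves as fresh:

- assign the rate-weighted gain of each move (O) to its source;
- assign $(1+s)b/2$ to each endpoint of each link of $C$;
- add $3q_2/2$ if $v\in Q\setminus Y$, since moves (P) raise its weight to one at rate at least $2q_2$.

Let $\Lambda_v$ be the rate-weighted loss of weight at $v$ due to (P) and (R). Moves (R) preserve $Y$, and they lower a weight only when a node of $Q\setminus Y$ with $k_v=2$ leaves $Q$. A move (P) lowers the weight of a node of $S$ only by emptying its only single edge. This gives the following bounds.

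| Type of node | $\Gamma_v$ is at least | $\Lambda_v$ is at most |
|---|---|---|
| $k_v=1$, $v\notin U$ | $(1+s)(q_1\delta+b/2)$ | $q_2$ |
| $k_v=1$, $v\in U$ | $q_1\delta$ | $0$ |
| $k_v=2$, $v\in Y$, with $r\in\{1,2\}$ links | $r(1+s)b/2$ | $rq_2s$ |
| $k_v\ge3$ odd | $q_1\delta+b$ | $q_2$ |
| $k_v\ge4$ even, $v\in Y$ | $b$ | $0$ |
| $v\in Q\setminus Y$ | $3q_2/2$ | $q_2/2$ |

By (15), every $v\in Q$ satisfies $\Gamma_v\ge(1+\varepsilon)\Lambda_v$ and $\Gamma_v\ge\varepsilon/2$. Put $\Gamma=\sum_v\Gamma_v$. Moves (O) and (T) have total rate at most $\Gamma$. Since $b\ge\varepsilon$, all moves together have rate at most $\Gamma/\varepsilon$. Each move changes $\Psi$ by at most six.

Suppose that $|Q|\le\theta\tau$. For each source node or link, at most a fraction $\theta$ of its moves (O) or (T) is not fresh. Hence $L\Psi\ge(\varepsilon/2-8\theta)\Gamma$. For small $\theta$, expanding the exponential gives
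$$LF\le\Big(-\theta\big(\tfrac\varepsilon2-8\theta\big)+\frac{36\theta^2}\varepsilon\Big)\Gamma F\le-\lambda|Q|F,\qquad\lambda=\frac{\theta\varepsilon^2}8 .$$
As $U\subseteq Q$, inequality (2) holds at such states.

Suppose instead that $|Q|>\theta\tau$. A move that lowers $\Psi$ must pick a link with both endpoints in $Q$, so such moves have total rate at most $|Q|^2$. Since $\Psi\ge\varepsilon|Q|/4$,
$$LF+\lambda F\le2|Q|^2e^{-\theta\varepsilon|Q|/4}\le\lambda e^{-a\tau}$$
for $a\le\theta^2\varepsilon/8$ and large $d_0$. Thus (2) holds everywhere with $N=\tau$, and Lemma B.1 applies. ∎

### F. Proofs of Corollaries 4.3 and 4.4

In Corollary 4.3 we have $q_1\Delta\to\kappa$ and $b\to b_*$, so the fast case follows from Theorem 3.2. In the slow case, condition (A) or (C) holds for a fixed small $\varepsilon$ and all large $n$. Under (A), Fact 2.4 gives $N_c(G)=n-1$.

In Corollary 4.4, the first two families satisfy (B) and the third satisfies (A). For the expanders, $e^{-cd}\le h$ when $d$ is large, so $N_c(G)\ge\lfloor n/2\rfloor$. When $np/\log n\to\infty$, the graph $G(n,p)$ is with high probability connected and has all degrees equal to $(1+o(1))np$. Hence $N_c(G)=n-1$. Theorem 4.1 now gives all the claims. ∎
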